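# Exponentially Convergent Bounds on Unsafe Probabilities using Rational Risk Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic safety certificate is most useful when its bound is close to the true probability of reaching the unsafe set. Miller, Tacchi, Henrion and Sznaier showed that a linear program recovers this probability and that its sum-of-squares truncations converge, but gave no rate. This paper proves a sharp quantitative version for nondegenerate polynomial diffusions, in any dimension and on sets with transversal corners. An explicit semidefinite program in rational functions encloses the unsafe probability, uniformly over the initial set, between two bounds whose difference decays exponentially in the order. Accuracy $\varepsilon$ therefore needs a program of size polylogarithmic in $1/\varepsilon$. In terms of the degree $D$, the error is $\exp(-\Theta(\sqrt D))$ in the worst case, and no choice of denominators does better. Polynomial certificates can have an error of at least a constant times $D^{-4}$.

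## 1 Introduction

A noisy system that starts in a set $X_0$ can rarely be kept out of a hazardous set $X_u$ with certainty. Its safety is instead measured by the largest probability of reaching $X_u$ before a deadline. Nonnegative supermartingales bound this probability from above [2], and stochastic barrier functions turn the search for them into convex optimization [3]. Building on the linear programming approach to optimal stopping [4], Miller, Tacchi, Henrion and Sznaier [1] proved that the resulting Linear Program (LP) has no relaxation gap. They also proved that its Sum-of-Squares (SOS) truncations converge. Their framework has since been extended to moment uncertainty [5].

This paper asks how large a Semidefinite Program (SDP) must be to close the gap to within $\varepsilon$. For nondegenerate noise and transversal constraints, we prove the following.

1. An explicit order-$k$ SDP returns upper and lower risk contours that differ by at most $Ce^{-k/C}$ on all of $X_0$ (Theorem 4.1). In dimension $n$, Gram matrices of size $O(\log^{2n+2}(1/\varepsilon))$ suffice.
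2. The no-gap theorem of [1] therefore holds with error $Ce^{-\sqrt D/C}$ for rational certificates of degree $D$ (Theorem 3.2).
3. The exponent $\sqrt D$ is optimal among all rational certificates. Polynomial certificates can require degree at least of order $\varepsilon^{-1/4}$, however their positivity is verified (Theorem 3.3).

Convergence rates are known for related problems. The exit-location hierarchy of [7] converges at an algebraic rate [8], and a variant on the ball converges faster than any power [9]. That problem has no deadline and has smooth boundary data. The unsafe probability is discontinuous where $\partial X_u$ meets the final time, and can also be singular at corners. For static polynomial optimization, the optimal worst-case rates announced in [10] are algebraic. Piecewise polynomial and rational test functions have been used for other diffusion problems [11, 12].

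Several of our tools come from elsewhere. Geometric clustering of poles goes back to Newman [13] and underlies lightning solvers [14]. Poles were clustered along algebraic curves in [15], and our denominators are of that type. Our regularity estimate is analogous to those behind $hp$ finite elements [16, 17], and its proof uses the parameter method of [18, 19]. The cutoffs are those of Ehrenpreis and Hörmander [20]. SOS certificates were obtained from smooth or analytic squares in [21, 22], and constraints are lifted to new variables in [23].

The closest works are [1], [6] and [9]. The results of [1] cover more general processes, but are qualitative and one-sided, with convergence of contours in $L_1$. Xue [6] proves that polynomial SOS certificates are complete for finite-horizon exit of a uniformly elliptic diffusion from a domain with $C^{2+\gamma}$ boundary, in the sense that some finite degree suffices. As in [6], we impose sign conditions only where the process stops. From [9] we take the observation that an SOS constraint is cheap to certify when the exact solution satisfies it with equality.

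Section 2 fixes notation. Section 3 states the problem and the quantitative no-gap theorem. Section 4 gives the SDP and its rate. Section 5 contains examples that mark the limits of the result, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $a..b$ for the integers from $a$ to $b$, and $B(x,r)$ for an open Euclidean ball. The letter $C$ denotes positive constants that depend only on the problem data and may change from line to line. A formula containing $\pm$ stands for two formulas.

### 2.2 Stochastic Processes

We consider the Itô equation
$$dx=f(t,x)\,dt+g(t,x)\,dW,\qquad x\in\mathbb R^n,\tag{1}$$
with polynomial $f$ and $g$. Its generator is
$$\mathcal Lv=\partial_tv+f\cdot\nabla_xv+\tfrac12\operatorname{tr}(gg^T\nabla_x^2v).$$
All processes are stopped within a compact set, so solutions exist, are unique, and satisfy Dynkin's formula. In terms of the initial law $\mu_0$, the occupation measure $\mu$ and the law $\mu_\tau$ of the stopping point, this formula reads $\mu_\tau=\delta_{t_0}\otimes\mu_0+\mathcal L^\dagger\mu$.

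## 3 Unsafety Problem and Linear Programs

### 3.1 Problem Statement

Let $h=(h_1,\dots,h_m)$ and $h^0_1,\dots,h^0_{m_0}$ be polynomials, and split $1..m$ into nonempty sets $I$ and $U$. The state set, the unsafe set and the nonempty initial set are
$$X=\{x: h_i(x)\ge0\ \forall i\in I\},\quad X_u=\{x\in X: h_j(x)\ge0\ \forall j\in U\},\quad X_0=\{x\in X: h^0_l(x)\ge0\ \forall l\}.$$
As in [1], a trajectory stops when it meets $X_u\cup\partial X$ or when $t=T$. Let $P^*(t,x)$ be the probability that the trajectory from $(t,x)$ stops in $X_u$. For a probability measure $\mu_0$ on $X_0$, put
$$P^*(t_0,X_0)=\sup_{x\in X_0}P^*(t_0,x),\qquad P^*(t_0,\mu_0)=\int P^*(t_0,x)\,d\mu_0(x).$$

### 3.2 Assumptions

- **A1** The times $t_0<T$ are finite, and some $h_i$ with $i\in I$ has the form $R_0^2-\|x\|^2$.
- **A2** The matrix $gg^T$ is positive definite on $[t_0,T]\times X$.
- **A3** At each $x\in X$, the gradients of those $h_l$, $l\in1..m$, that vanish at $x$ are linearly independent.
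- **A4** At least one of $X_0$ and $X_u$ lies in the interior of $X$.

For compact $X$, A1 is met by adding an inactive ball constraint. Assumption A3 allows corners, such as those of boxes, half-disks and moons. By Sard's theorem, it holds for almost every choice of the constant terms of $h$. Assumption A4 allows $X_0=X$ when $X_u$ avoids $\partial X$. Section 5 shows that neither A2 nor A3 can be deleted.

### 3.3 Measure and Function Programs

The measure program of [1] is
$$p^*=\sup\{\langle1,\mu_u\rangle:\ \mu_u+\mu_c=\delta_{t_0}\otimes\mu_0+\mathcal L^\dagger\mu,\ \ \langle1,\mu_0\rangle=1\}.$$
Its variables are nonnegative measures: $\mu_0$ on $X_0$, $\mu_u$ on $[t_0,T]\times X_u$, and $\mu,\mu_c$ on $[t_0,T]\times X$. The dual is $d^*=\inf_{v\in\mathcal R}\max_{X_0}v(t_0,\cdot)$. Here $\mathcal R$ consists of the $v\in C^{1,2}$ with $v\ge0$ and $\mathcal Lv\le0$ on $[t_0,T]\times X$, and $v\ge1$ on $[t_0,T]\times X_u$.

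We use a slightly larger class, together with its mirror image. Functions $v^+,v^-\in C^{1,2}$ are an **upper contour** and a **lower contour** if
$$\begin{aligned}
\mp\mathcal Lv^\pm&\ge0&&\text{on }[t_0,T]\times(X\setminus X_u),\\
\pm v^\pm&\ge0&&\text{on }([t_0,T]\times\partial X)\cup(\{T\}\times X),\\
\pm(v^\pm-1)&\ge0&&\text{on }[t_0,T]\times X_u.
\end{aligned}\tag{2}$$
Every member of $\mathcal R$ is an upper contour.

**Proposition 3.1.** *Under A1, contours satisfy $v^-\le P^*\le v^+$ on $[t_0,T]\times X$, and*
$$P^*(t_0,X_0)\le p^*\le d^*\le\max_{X_0}v^+(t_0,\cdot).$$

*Proof.* At the stopping point, the indicator of $X_u$ lies between $v^-$ and $v^+$. Dynkin's formula gives the first claim.

The measures of a stopped trajectory are feasible, so $P^*(t_0,X_0)\le p^*$. For feasible measures and $v\in\mathcal R$ we have $\langle1,\mu_u\rangle\le\langle v,\mu_u+\mu_c\rangle\le\langle v(t_0,\cdot),\mu_0\rangle$. Hence $p^*\le d^*$.

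Let $G$ be the mollification of $r\mapsto\min(1,r+\epsilon)$ by an even nonnegative kernel supported in $(-\epsilon,\epsilon)$. It is concave and nondecreasing, equals $1$ on $[1,\infty)$, and satisfies $0\le G(r)\le r+\epsilon$ for $r\ge0$. Since
$$\mathcal LG(v^+)=G'(v^+)\mathcal Lv^++\tfrac12G''(v^+)\|g^T\nabla_x v^+\|^2,$$
we have $G(v^+)\in\mathcal R$. Let $\epsilon\to0$. ∎

### 3.4 Rational Risk Contours

A contour is *rational of degree at most $D$* if it is a quotient of polynomials of degree at most $D$ whose denominator has no zero on $[t_0,T]\times X$. The quantitative no-gap theorem is as follows.

**Theorem 3.2.** *Under A1–A4, for every $D\ge1$ there are rational contours $v^\pm$ of degree at most $D$ with $v^+-v^-\le Ce^{-\sqrt D/C}$ on $\{t_0\}\times X_0$. In particular,*
$$P^*(t_0,X_0)=p^*=d^*\le\max_{X_0}v^+(t_0,\cdot)\le P^*(t_0,X_0)+Ce^{-\sqrt D/C}.$$

*Proof.* The order-$k$ contours of Theorem 4.1 below have degree $O(k^2)$. Combine them with Proposition 3.1. Letting $D\to\infty$ gives the equalities. ∎

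This rate cannot be improved, and it cannot be reached without denominators.

**Theorem 3.3.** *For every $n\ge1$ there is an instance satisfying A1–A4, with $X_0=\{x_0\}$, such that every rational upper contour $v$ of degree at most $D$, where $D\ge1$, obeys*
$$v(t_0,x_0)-P^*(t_0,x_0)\ge C^{-1}\exp\big(-10\pi\sqrt{2D+1}\big).$$
*If $v$ is a polynomial, the left side is at least $C^{-1}D^{-4}$.*

*Proof.* See Appendix E. ∎

## 4 Unsafety Semidefinite Programs

### 4.1 Rational Sums of Squares

The denominators are fixed in advance and do not depend on the dynamics:
$$q_k(y)=\prod_{j=1}^k(1+4^jy^2),\qquad Q_k(t,x)=q_k(T-t)\prod_{l=1}^mq_k(h_l(x)).$$
Put $D_k=2k\deg Q_k=O(k^2)$ and
$$\mathcal V_k=\{p/Q_k^k:\ p\in\mathbb R[t,x],\ \deg p\le D_k\}.$$
Given polynomials $e_1,\dots,e_r$, let $\Sigma_k[e_1,\dots,e_r]$ be the cone of sums $\sum_e\sigma_e\,e$. Here $e$ ranges over
$$1,\quad t-t_0,\quad T-t,\quad h_i\ (i\in I),\quad e_1,\dots,e_r,$$
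and each $\sigma_e$ is a sum of squares of elements of $\mathcal V_k$. After denominators are cleared, membership in this cone is a linear condition on positive semidefinite Gram matrices.

### 4.2 Unsafe-Probability SDP

The order-$k$ program, in variables $\gamma\in\mathbb R$ and $v^\pm\in\mathcal V_k$, is
$$\begin{aligned}
\inf\ \gamma\quad\text{s.t.}\quad
&\mp\mathcal Lv^\pm\in\Sigma_k[-h_j]\quad\forall j\in U,&&\text{(3a)}\\
&\pm v^\pm\in\Sigma_k[t-T],\quad \pm v^\pm\in\Sigma_k[-h_i]\quad\forall i\in I,&&\text{(3b)}\\
&\pm(v^\pm-1)\in\Sigma_k[(h_j)_{j\in U}],&&\text{(3c)}\\
&\gamma-v^++v^-\in\Sigma_k[t_0-t,h^0_1,\dots,h^0_{m_0}].&&\text{(3d)}
\end{aligned}$$

**Theorem 4.1.** *Under A1, every feasible point of (3) consists of contours $v^\pm$ with*
$$v^+(t_0,x)-\gamma\le v^-(t_0,x)\le P^*(t_0,x)\le v^+(t_0,x)\qquad\forall x\in X_0.$$
*Under A1–A4, for every $k\ge1$ program (3) has a feasible point with $\gamma\le Ce^{-k/C}$.*

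*Proof.* Constraints (3a)–(3c) imply (2), so the first claim follows from Proposition 3.1 and (3d). For the rate, see Appendices A–D. ∎

**Corollary 4.2.** *For every feasible point of (3), $\max_{X_0}v^+(t_0,\cdot)$ bounds $P^*(t_0,X_0)$ from above with error at most $\gamma$. The same holds for $\int v^+(t_0,\cdot)\,d\mu_0$ and $P^*(t_0,\mu_0)$, simultaneously for all probability measures $\mu_0$ on $X_0$.*

*Proof.* Take suprema or integrate in Theorem 4.1. ∎

*Remark 1.* The computed $\gamma$ certifies the error, so the constant $C$ is not needed to decide when to stop.

*Remark 2.* Without A2–A4, the upper half of (3) is still at least as strong as the polynomial hierarchy. The space $\mathcal V_k$ contains all polynomials of degree at most $2k^2$. Hence, for large $k$ and the same set descriptions, every order-$k$ polynomial certificate of [1] satisfies the constraints (3a)–(3c) on $v^+$.

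### 4.3 Computational Complexity

The number of Gram matrices in (3) does not depend on $k$. Each has size $\binom{n+1+D_k}{n+1}=O(k^{2n+2})$. Accuracy $\varepsilon$ is thus reached at size $O(\log^{2n+2}(1/\varepsilon))$. On the instance of Theorem 3.3, the hierarchy of [1] needs Gram matrices of size at least $C^{-1}\varepsilon^{-(n+1)/4}$.

If $X_0$ is infinite, the maximum in Corollary 4.2 is found after the SDP is solved. Bisection reduces it to sign conditions on polynomials of degree $O(k^2)$. For fixed problem data, each step takes a number of arithmetic operations polynomial in $k$ [25].

## 5 Examples

### 5.1 Brownian Motion in a Box

Take $dx=dW$, $[t_0,T]=[0,1]$, $X=[-1,1]^n$, $X_u=\{x\in X:x_1\le0\}$ and $X_0=\{x_0\}$ with $x_0=(\frac12,0,\dots,0)$. With an inactive ball constraint added, A1–A4 hold. This is the instance of Theorem 3.3. Together with Theorem 4.1, that theorem shows that the value of (3) here is $e^{-\Theta(k)}$.

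### 5.2 A Grazing Trajectory

Take $f=(-x_2,x_1)$, $g=0$, $X=[-1,1]^2$, $T-t_0=2$ and $X_0=\{x_0\}$ with $x_0=(1,-1)/\sqrt2$. Let $X_u$ be the disk of radius $0.1$ about $(1,1)/\sqrt2$. Only A2 fails.

The trajectory from $x_0$ touches $\partial X$ at $(1,0)$ and stops, so $P^*(t_0,x_0)=0$. Trajectories from $(1-\epsilon)x_0$ reach $X_u$ for small $\epsilon>0$. By continuity, every upper contour has $v(t_0,x_0)\ge1$. For degenerate noise, even qualitative exactness therefore depends on whether a grazing trajectory counts as stopped.

### 5.3 A Point Target

Take planar Brownian motion in the unit disk on $[0,1]$, with $x_0=(\frac12,0)$ and $X_u=\{-\|x\|^2\ge0\}$. Only A3 fails, and $P^*(0,x_0)=0$.

Let $v\in\mathcal V_k$ be an upper contour with $v(0,x_0)\le1$. The density of the killed process is bounded below on the box $[\frac12,1]\times[-\frac12,\frac12]^2$. Since $v$ is a nonnegative supermartingale, its integral over this box is at most $C$. There $1\le Q_k^k\le e^{Ck^3}$, so Markov's polynomial inequality, applied to numerator and denominator, gives $\|\nabla v\|\le e^{Ck^3}$. Thus $v\ge\frac12$ on $[\frac12,1]\times B(0,r)$ with $r=e^{-Ck^3}$.

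The expected time spent in this cylinder is at least $r^2/C$. By the Green function of the disk, it is at most $Cr^2\log(1/r)$ from any starting point. The cylinder is therefore visited with probability at least $1/(Ck^3)$, and so $v(0,x_0)\ge1/(Ck^3)$.

## 6 Conclusion

For nondegenerate diffusions with transversal constraints, fixed denominators make the unsafe-probability hierarchy converge exponentially in its order. The bounds are two-sided and uniform over the initial set, and their dependence on the degree is optimal up to the constant in the exponent.

The rate does not cover degenerate noise, jumps or discrete time, and so does not apply to the numerical examples of [1]. We have not tracked the constant $C$ or tested (3) numerically. Natural next steps are hypoelliptic systems and well-conditioned bases for $\mathcal V_k$.

## Appendix A. The Lifted Problem

Appendices A–D assume A1–A4. Throughout, $J$ is a large integer, $\delta=2^{-J}$ and $\theta_0=T-t_0$. Constants do not depend on $J$.

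### A.1 Lifting

We treat the remaining time and the constraint values as independent coordinates. Write $z=(\theta,x,y)\in\mathbb R^M$ with $M=1+n+m$, and put $c=y-h(x)$. A level set of $c$ is called a *leaf*.

The lifted process from $z$ is $z_u=(\theta-u,x_u,h(x_u)+c)$, where $x_u$ solves (1) for a duration $u$ from $(T-\theta,x)$. Its generator $\mathbf L$ is obtained from $\mathcal L$ by the substitutions
$$t\to T-\theta,\qquad\partial_t\to-\partial_\theta,\qquad\partial_{x_a}\to\partial_{x_a}+\textstyle\sum_l(\partial_{x_a}h_l)\,\partial_{y_l}.$$
It has polynomial coefficients and restricts to $\mathcal L$ on each leaf. Solving the problem on all nearby leaves at once will give identities on a full cube in $\mathbb R^M$, where small errors are easy to certify.

Define the $m\times(n+m)$ matrix $\Gamma(x,y)=[-\nabla h(x),\ \operatorname{diag}y]$. Assumption A3 says exactly that $\Gamma(x,h(x))$ has rank $m$ on $X$. By A1, the set
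$$\mathcal K=\{z:\ -c_0\le\theta\le\theta_0+4c_0,\ \ y_i\ge-c_0\ \forall i\in I,\ \ \|c\|_\infty\le4c_0\}$$
is compact. It shrinks to the lift of $[t_0,T]\times X$ as $c_0\to0$. By A2–A4, we can fix $c_0\in(0,\theta_0/2]$ such that:

- (i) $gg^T$ is positive definite and $\Gamma$ has rank $m$ on $\mathcal K$.
- (ii) $\min_{i\in I}y_i\ge1/C$ on at least one of the sets $\{z\in\mathcal K:y_j\ge-c_0\ \forall j\in U\}$ and $\{z\in\mathcal K:h^0_l(x)\ge-c_0\ \forall l\}$.

Let
$$\mathcal D_r=\{z:\ \theta>-r,\ \ \min_{i\in I}y_i>-r,\ \ \min_{j\in U}y_j<r\},$$
and let $\tau$ be the exit time of $z_u$ from $\mathcal D_{4\delta}$. Up to time $\tau$, a process started in $\mathcal K$ stays in $\mathcal K$. We also use the shifted coordinates
$$\hat\theta=\theta+4\delta,\qquad\hat y_i=y_i+4\delta\ \ (i\in I),\qquad\hat y_j=y_j-4\delta\ \ (j\in U).$$
On the leaf $c$, the set $\mathcal D_{4\delta}$ is $\{\hat\theta>0\}\times\Omega_c$, where $\Omega_c=\{x:\min_I\hat y_i>0,\ \min_U\hat y_j<0\}$.

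### A.2 Stopping Near the Boundary

**Lemma A.1.** *Let $z\in\mathcal K$ and $0<r\le1/C$. Suppose that $\hat y_i\le r/4$ for some $i\in I$, or that $\hat y_j\ge-r/4$ for all $j\in U$. Then $B(x,Cr)$ contains a ball of radius $r/C$ disjoint from $\Omega_c$.*

*Proof.* By (i), there are uniformly bounded $\xi,a$ with $\nabla h(x)\xi-\operatorname{diag}(\hat y)a=\pm(1,\dots,1)^T$. Moving along the leaf to $x+r\xi$ changes $\hat y_l$ to $\hat y_l(1+ra_l)\pm r+O(r^2)$. In the first case, the minus sign makes $\hat y_i\le-r/2$. In the second, the plus sign makes $\hat y_j\ge r/2$ for all $j\in U$. These signs persist on a ball of radius $r/C$. ∎

The sets $\Omega_c$ are uniformly bounded. Hence there is a fixed $\kappa_0>0$ such that, for $x_b\in\partial\Omega_c$ and $0<r\le\operatorname{diam}\Omega_c$,
$$B(x_b,r)\setminus\Omega_c\ \text{ contains a ball of radius }\kappa_0r.\tag{4}$$

Call $z\in\mathcal K$ *near-terminal* if $\theta\le\delta$, or $\min_Iy_i\le\delta$, or $\min_Uy_j\ge-\delta$.

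**Lemma A.2.** *There is $\beta\in(0,\frac12]$ such that $\mathbb E\|z_\tau-z\|\le C\delta^\beta$ for all near-terminal $z$.*

*Proof.* We may assume $z\in\mathcal D_{4\delta}$. If $\theta\le\delta$, then $\tau\le5\delta$ and the expectation is at most $C\sqrt\delta$. Otherwise, Lemma A.1 gives $x_b\in\partial\Omega_c$ with $\|x-x_b\|\le C\delta$.

Let $x_e$ be the center of the ball in (4). By ellipticity, $\|x_u-x_e\|^{-N}$ is a submartingale up to $\tau$ for a fixed large $N$. This function is at least $(2r)^{-N}$ on $\overline{B(x_b,r)}$, at most $(3r)^{-N}$ on $\partial B(x_b,4r)$, and at most $(\kappa_0r)^{-N}$ on $\overline{\Omega}_c$. A process in $\overline{B(x_b,r)}$ therefore stops before leaving $B(x_b,4r)$ with probability at least $\kappa_0^N(2^{-N}-3^{-N})$.

Apply the strong Markov property at the radii $4^jC\delta$. The probability of reaching the $j$-th radius decays geometrically in $j$, which gives $\mathbb E\|x_\tau-x\|\le C\delta^\beta$. The same bound follows for $y$. Finally, $\mathcal Le^{Nx_1}\ge1/C$ for a fixed large $N$, so Dynkin's formula gives $\mathbb E\tau\le C\,\mathbb E\|x_\tau-x\|$. ∎

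### A.3 Boundary Data

Put $\eta=\delta^{\beta/2}$ and
$$\lambda(y)=y+\sqrt{y^2+\delta^2},\qquad S(y)=\frac{\lambda(y)}{\lambda(y)+\eta}.$$
On the slit plane $\Pi=\mathbb C\setminus\{\mathrm ir:r\in\mathbb R,\ |r|\ge\delta\}$, the function $\lambda+\delta^2/\lambda=2\sqrt{y^2+\delta^2}$ has positive real part. Hence so does $\lambda$. Therefore $S$ and $1-S$ are holomorphic, zero-free and bounded by $1$ on $\Pi$, and they have holomorphic square roots there. On the real line,
$$0\le S'\le2/\eta,\qquad S(y)\le3\delta/\eta\ \text{ for }y\le\delta,\qquad1-S(y)\le\sqrt\eta\ \text{ for }y\ge\sqrt\eta.\tag{5}$$
Define
$$\psi^+=\prod_{j\in U}(1-S(-y_j)),\qquad\psi^-=\psi^+S(\theta)\prod_{i\in I}S(y_i),\qquad w^\pm(z)=\mathbb E\,\psi^\pm(z_\tau)\quad(z\in\mathcal K).$$

**Lemma A.3.** *There is $\beta_0\in(0,\frac12]$ such that the following hold for large $J$ and $z\in\mathcal K$.*

*(a) If $z$ is near-terminal, then $|w^\pm(z)-\psi^\pm(z)|\le\delta^{\beta_0}$.*

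*(b) If $\theta\ge\theta_0-c_0$ and all $h^0_l(x)\ge-c_0$, then $\psi^+(z)-\psi^-(z)$ and $w^+(z)-w^-(z)$ lie in $[0,\delta^{\beta_0}]$.*

*Proof.* Part (a) follows from Lemma A.2, because $\psi^\pm$ is $C/\eta$-Lipschitz.

For (b), put $\varrho=\sqrt\eta\ge4\delta$. Call a point *bad* if $\min_Uy_j>-\varrho$ and $\min(\theta,\min_Iy_i)<\varrho$. By (5), $0\le\psi^+-\psi^-\le C\varrho$ at every other point. By (ii), $z$ is not bad. It remains to bound the probability that $z_\tau$ is bad, and we may assume $\tau>0$. Then $\min_Uy_j\le4\delta$ at $z_\tau$, so a bad $z_\tau$ has $|y_j|\le\varrho$ for some $j\in U$.

In each of two cases we find a small fixed $\beta_1>0$ and a function $G\ge0$ such that $\mathbf LG\le C$ before $\tau$, $G(z)\le C$, and $G(z_\tau)\ge\varrho^{-\beta_1}/C$ on the event in question. Dynkin's formula then bounds the probability of that event by $C\varrho^{\beta_1}$.

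*Case 1: $|y_j|\le\varrho$ and $\theta<\varrho$ at $z_\tau$.* Let $s=\hat\theta+\varrho$ and $G=s^{-\beta_1}\exp(-\nu y_j^2/s)$. If $b$ and $a$ are the drift and the variance rate of $y_j$, then
$$\mathbf LG=\frac Gs\Big[\beta_1-a\nu-\nu(1-2a\nu)\frac{y_j^2}s-2\nu by_j\Big].$$
Fix $\nu>0$ with $2a\nu\le1$ on $\mathcal K$. By (i), $a\ge1/C$ when $|y_j|$ is small. For small $\beta_1$, the bracket is thus negative when $|y_j|\le1/C$. Elsewhere, the Gaussian factor keeps $\mathbf LG$ bounded. At the start, $s\ge\theta_0/2$. On the event, $\varrho\le s\le3\varrho$.

*Case 2: $|y_j|\le\varrho$ and $y_i<\varrho$ at $z_\tau$, for some $i\in I$.* The first alternative of (ii) excludes bad points of this kind. Assume the second, so that $y_i\ge1/C$ at the start. Write $(y_j,\hat y_i+\varrho)=r(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in(0,\pi)$, and take
$$G=r^{-\beta_1}(2e^{N\pi}-e^{N\vartheta}).$$
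For small $r$, the covariance of $(y_j,y_i)$ is uniformly positive definite by (i). We have $\|\nabla\vartheta\|=1/r$ and $\|\nabla^2\vartheta\|\le C/r^2$. So, for a fixed large $N$, the second-order part of $\mathbf Le^{N\vartheta}$ is at least $r^{-2}$. It follows that
$$\mathbf LG\le r^{-\beta_1-2}(-1+C\beta_1+Cr),$$
which is negative for small $\beta_1$ and $r$. For other $r$, $\mathbf LG$ is bounded. On the event, $r\le4\varrho$. ∎

## Appendix B. Analyticity

Define the vector of local length scales
$$\omega(z)=(|\theta|+\delta;\ 1,\dots,1;\ |y_1|+\delta,\dots,|y_m|+\delta).$$

**Lemma B.1.** *Let $z^\circ\in\overline{\mathcal D}_{3\delta}$ satisfy $\|c^\circ\|_\infty\le c_0$ and $\theta^\circ\le\theta_0+c_0$. Near $z^\circ$, $w^\pm$ agrees with a function that is holomorphic and bounded by $\delta^{-C}$ on the polydisc of polyradius $\omega(z^\circ)/C$ about $z^\circ$.*

*Proof.* Drop the sign $\pm$. Put $\Omega=\Omega_{c^\circ}$, $\Theta=\theta_0+2c_0$ and
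$$\mathcal W=\{u\in L^2(0,\Theta;H^1_0(\Omega)):\ \partial_{\hat\theta}u\in L^2(0,\Theta;H^{-1}(\Omega)),\ u(0)=0\}.$$
We use Lions' theorem [26, Ch. 3]. An operator $\partial_{\hat\theta}-\operatorname{div}(A\nabla)+V\cdot\nabla$ with bounded real coefficients and uniformly positive definite $A$ is an isomorphism from $\mathcal W$ onto $L^2(H^{-1})$. The norm of its inverse is bounded in terms of $\Theta$, the coefficient bounds and the ellipticity constant. Moreover, $\mathcal W$ embeds in $C([0,\Theta];L^2)$ with a constant independent of $\Omega$.

*Step 1: the equation on a leaf.* Exhaust $\Omega_c$ by smooth open sets, with stopping times $\tau_\nu\uparrow\tau$. On these sets, the solutions of $\mathbf Lu=-\mathbf L\psi$ with zero data are $\mathbb E\int_0^{\tau_\nu}\mathbf L\psi(z_s)\,ds$. They are bounded in $L^2(H_0^1(\Omega_c))$ and converge boundedly to $w-\psi$. Pass to the limit in the weak formulation. Then $w-\psi$ lies in the space $\mathcal W$ of that leaf, for any time interval within $\mathcal K$, and $\mathbf Lw=0$. By interior regularity, $w$ is smooth along the leaf inside $\mathcal D_{4\delta}$.

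*Step 2: flows that preserve the boundary.* Regard $\Gamma$ as a function of $(x,\hat y)$, and let $\Gamma^\circ$ be its value at $z^\circ$. By (i), $\Gamma^+=\Gamma^T(\Gamma\Gamma^T)^{-1}$ is holomorphic and bounded on a fixed complex neighborhood of $\mathcal K$. For small $s\in\mathbb C^{n+m}$, consider
$$\dot x=\xi,\qquad\dot{\hat y}_l=a_l\hat y_l,\qquad\text{where }(\xi,a)=s+\Gamma^+(\Gamma^\circ-\Gamma)s.$$
Along this flow, $\dot c=\Gamma(\xi,a)=\Gamma^\circ s$ is constant. Its time-one map on the leaf $c^\circ$ has the form
$$(x,\hat y)\mapsto\big(\Phi_s(x),\ (e^{\alpha_l(s,x)}\hat y_l)_l\big).$$
The functions $\Phi_s(x)-x$ and $\alpha(s,x)$ are holomorphic and $O(\|s\|)$ for $x$ in a fixed complex neighborhood of $\overline\Omega$. For real $s$, the flow is reversible and preserves the sign of each $\hat y_l$. Thus $\Phi_s$ is a diffeomorphism from $\Omega$ onto $\Omega_{c^\circ+\Gamma^\circ s}$. At $z^\circ$ we have $(\xi,a)=s$, so
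$$(\Phi_s(x^\circ)-x^\circ,\ \alpha(s,x^\circ))=s+O(\|s\|^2).\tag{6}$$

*Step 3: holomorphic dependence on parameters.* Let $r=\frac12\operatorname{dist}(x^\circ,\partial\Omega)$, so that $r\ge\delta/C$. Fix $\zeta\in C_c^\infty(B(0,1))$ equal to $1$ on $B(0,\frac12)$. For small $p=(s_0,s,b)\in\mathbb C\times\mathbb C^{n+m}\times\mathbb C^n$, put
$$\Psi_p(x)=\Phi_s\big(x+\delta b\,\zeta((x-x^\circ)/r)\big).$$
Then $\nabla\Psi_p=\mathrm{Id}+O(\|p\|)$ and $\|\nabla^2\Psi_p\|\le C(1+r^{-1}1_{B(x^\circ,r)})$.

For real $p$, let $w_p(\hat\theta,x)$ and $\psi_p(\hat\theta,x)$ be the values of $w$ and $\psi$ at the point $(e^{s_0}\hat\theta,\Psi_p(x))$ of the leaf $c^\circ+\Gamma^\circ s$. By Step 1 and the chain rule, $w_p-\psi_p\in\mathcal W$ and $\mathcal P_pw_p=0$, where
$$\mathcal P_p=\partial_{\hat\theta}-e^{s_0}\Big(\sum_af_aY_a+\tfrac12\sum_{a,a'}(gg^T)_{aa'}Y_aY_{a'}\Big),\qquad Y=(\nabla\Psi_p)^{-T}\nabla.$$
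Here $f$ and $g$ are evaluated at $(T+4\delta-e^{s_0}\hat\theta,\Psi_p(x))$. This formula also makes sense for complex $p$. In divergence form, its coefficients $A_p,V_p$ are holomorphic in $p$ with values in $L^\infty$, and pointwise
$$\|A_p\|\le C,\qquad\|V_p\|\le C(1+r^{-1}1_{B(x^\circ,r)}).$$
By (4), the zero extension of any $\phi\in H^1_0(\Omega)$ vanishes on a fixed fraction of $B(x^\circ,3r)$. Poincaré's inequality gives $\|\phi\|_{L^2(B(x^\circ,r))}\le Cr\|\nabla\phi\|_{L^2}$. Hence the spatial part of $\mathcal P_p$ is bounded from $H^1$ to $H^{-1}$, uniformly in $r$ and in $\|p\|\le1/C$.

Cauchy's estimate now gives $\|\mathcal P_p-\mathcal P_0\|\le C\|p\|$. The coefficients of $\mathcal P_0$ are those of $\mathcal L$ and do not involve $r$. By Lions' theorem and a Neumann series, $\mathcal P_p|_{\mathcal W}$ has a uniformly bounded holomorphic inverse on a fixed ball of parameters.

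For complex $p$, the $\theta$ and $y$ arguments of $\psi_p$ differ from their real values at $p=0$ by $O(\|p\|)$ times the corresponding entries of $\omega$. A real $y$ has distance at least $(|y|+\delta)/2$ from the slits of $\Pi$. So $\psi_p$ is holomorphic in $p$, with $C^1$ norm at most $C/\delta$. Therefore
$$w_p=\psi_p-(\mathcal P_p|_{\mathcal W})^{-1}\mathcal P_p\psi_p$$
extends holomorphically to $\|p\|\le1/C$, with values in $C([0,\Theta];L^2)$ and norm at most $C/\delta$.

*Step 4: point values.* For real $p$ and $x\in B(x^\circ,r/2)$, $w_p$ depends on $(x,b)$ only through $x+\delta b$. Thus $\partial_x^\nu w_p=\delta^{-|\nu|}\partial_b^\nu w_p$ on that ball. By analytic continuation, this identity of distributions holds for complex $p$. Cauchy's estimates and the Sobolev embedding on $B(x^\circ,\delta/C)$ show that $p\mapsto w_p(\hat\theta^\circ,x^\circ)$ is holomorphic and bounded by $\delta^{-C}$ on a fixed ball.

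For real $p$, this value is $w(z(p))$, where in shifted coordinates
$$z(p)=\Big(e^{s_0}\hat\theta^\circ,\ \Phi_s(x^\circ+\delta b),\ \big(e^{\alpha_l(s,x^\circ+\delta b)}\,\hat y_l(x^\circ+\delta b)\big)_l\Big)$$
and $\hat y_l(\cdot)$ is taken on the leaf $c^\circ$. Divide $z(p)-z^\circ$ entrywise by $(\hat\theta^\circ;1,\dots,1;(|\hat y_l^\circ|+\delta)_l)$, which is comparable to $\omega(z^\circ)$. The result is a uniformly bounded holomorphic map. Writing $s=(\xi,a)$, its differential at $0$ is, by (6),
$$(s_0,\xi,a,b)\mapsto\Big(s_0,\ \ \xi+\delta b,\ \ \Big(\frac{\hat y^\circ_la_l+\delta\nabla h_l(x^\circ)\cdot b}{|\hat y^\circ_l|+\delta}\Big)_l\Big).$$

This differential has a uniformly bounded real right inverse. To reach $e\in\mathbb R^m$ in the last block, use $\Gamma^+$ to solve $\hat y_l^\circ a_l'+\nabla h_l(x^\circ)\cdot b=e_l$, and take $a_l=\delta a_l'+\operatorname{sign}(\hat y_l^\circ)e_l$. Then choose $s_0$ and $\xi$ to match the first two blocks. The inverse function theorem, with Cauchy's estimates, gives a holomorphic right inverse $p(z)$ on the polydisc of polyradius $\omega(z^\circ)/C$, real for real $z$. The required extension is $z\mapsto w_{p(z)}(\hat\theta^\circ,x^\circ)$. ∎

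## Appendix C. Rational Approximation and Certificates

### C.1 Tame Functions

Fix $R\ge1$ such that the interior of the cube $\mathcal B=[-R,R]^M$ contains $(T-t,x,h(x))$ for all $(t,x)\in[t_0,T]\times X$. All functions in this appendix may depend on $J$.

A real smooth function $F$ is **tame** if there is $B$ with the following property. For every integer $A\ge1$ there is $C_A$ such that, for all large $J$,
$$|\partial^\nu F(z)|\le\delta^{-B}(C_AJ)^{|\nu|}\,\omega(z)^{-\nu}\qquad\text{for }|\nu|\le AJ,\ z\in2\mathcal B.\tag{7}$$
By Leibniz's rule, sums, products and derivatives of tame functions are tame. Fixed polynomials are tame. We use three further facts.

*Holomorphic functions.* If $F$ extends holomorphically with bound $\delta^{-B}$ to the polydisc of polyradius $\omega(z)/C$ about $z$, then (7) holds at $z$ by Cauchy's estimates. If this is so at every point of $2\mathcal B$ in the support of a tame function, then the product of the two, extended by zero, is tame.

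*Composition.* Suppose that $\phi$ is holomorphic and uniformly bounded on a fixed polydisc about a point. Suppose also that $|\partial^\nu G|\le H(C_AJ)^{|\nu|}$ for $|\nu|\le AJ$ at the image of that point. Then $G\circ\phi$ satisfies the same bounds with a larger $C_A$. To see this, replace $G$ by its Taylor polynomial of order $AJ$, which is at most $H\exp(C_AJ\|\Delta\|_1)$ at displacement $\Delta$. Then apply Cauchy's estimate to the composition on a polydisc of radius $|\nu|/(CAJ)$.

*Cutoffs.* Let $a_0\ge a_1\ge\cdots>0$ be summable. The infinite convolution of the uniform densities on $[0,a_i]$ is smooth, is supported in $[0,\sum a_i]$, and has $j$-th derivative at most $2^j/(a_0\cdots a_j)$ in modulus [20, Thm. 1.3.5]. Take the numbers $1/(2Ji^2)$, $i\ge1$, each repeated $J$ times, and let $\chi$ be the distribution function. Then $0\le\chi\le1$, $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and
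$$|\chi^{(j)}|\le(4A^2J)^j\qquad\text{for }j\le AJ.$$
Hence $\chi(e(z))$ is tame for a fixed polynomial $e$. So is $\chi(a+a'z_l/\delta)$ for fixed $a,a'$, when $z_l$ is one of the *fine coordinates* $\theta,y_1,\dots,y_m$.

### C.2 Approximation

Let $\mathbf Q_J=q_J(\theta)\prod_lq_J(y_l)$. Call $p/\mathbf Q_J^K$ **admissible** if $p\in\mathbb R[z]$, $K=O(J)$ and $\deg p=O(J^2)$. Sums, products and derivatives of admissible functions are admissible. Whenever a sum below has a growing number of terms, these bounds are uniform over its terms.

**Lemma C.1.** *If $F$ is tame and $N$ is fixed, there is an admissible $\tilde F$ with $\|F-\tilde F\|_{C^2(\mathcal B)}\le\delta^N$ for large $J$.*

*Proof.* For $j\in2..J$, put $\chi^{[j]}(y)=\chi(2-2^jy)\chi(2+2^jy)$. Put also $\chi^{[1]}(y)=\chi(2-y/R)\chi(2+y/R)$ and $\chi^{[J+1]}=0$. The functions $\pi_j=\chi^{[j]}-\chi^{[j+1]}$, $j\in1..J$, sum to $1$ on $[-R,R]$. On the support of $\pi_j$ we have $|y|+\delta\ge2^{-j-1}$ and $|2^jy|\le4R$. Using this partition in each fine coordinate splits $F$, on $\mathcal B$, into $J^{m+1}$ pieces $F\prod_l\pi_{j_l}(z_l)$.

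In one piece, substitute $z_l=2^{-j_l}\tan(\varphi_l/2)$ for each fine coordinate and $z_l=2R\cos\varphi_l$ for each of the others. This gives a smooth function $G$ on the $M$-torus. By (7) and the composition rule, $|\partial^\nu G|\le\delta^{-B}(C_AJ)^{|\nu|}$ for $|\nu|\le AJ$. Its Fourier coefficients therefore satisfy
$$|\hat G(\ell)|\le\delta^{-B}(C_AJ/\|\ell\|_\infty)^{AJ}.$$
Truncation to $\|\ell\|_\infty\le K=\lceil2C_AJ\rceil$ leaves a $C^2$ error of at most $CK^{M+2}\delta^{A-B}$. Returning to the variable $z\in\mathcal B$ costs a factor $C\delta^{-2}$.

The truncation is real and is even in the angles of $x$, so it is polynomial in $x$. For a fine coordinate,
$$e^{\pm\mathrm i\varphi_l}=\frac{(1\pm\mathrm i2^{j_l}z_l)^2}{1+4^{j_l}z_l^2}.$$
All truncated pieces thus have the common denominator $\mathbf Q_J^K$, with numerators of degree $O(JK)$. Their sum has error at most $\delta^{A-B-3}$ for large $J$. Take $A\ge B+N+3$. ∎

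### C.3 Certificates

Let $\mathcal M[e_1,\dots,e_r]$ be the set of combinations of $1$, the $R^2-z_l^2$ and the $e_i$, whose coefficients are sums of squares of admissible functions.

**Lemma C.2.** *If $\tilde F$ is admissible and $|\tilde F|\le\epsilon$ on $\mathcal B$, then $J^C\epsilon+\tilde F\in\mathcal M[\,]$.*

*Proof.* The function $\tilde F$ lies in a tensor product of $M$ univariate spaces of dimension $O(J^2)$. Each consists of the polynomials up to some degree, divided by $q_J^K$ in the case of a fine coordinate. In each space, choose interpolation nodes in $[-R,R]$ that maximize the modulus of the interpolation determinant. By Cramer's rule, the Lagrange basis functions $u$ satisfy $|u|\le1$ on $[-R,R]$. So $\tilde F$ is a combination of $O(J^{2M})$ products $\Upsilon=\prod_lu_l(z_l)$, with coefficients of modulus at most $\epsilon$.

By the Markov–Lukács theorem [27, Thm. 1.21.1], a polynomial of degree at most $2d$ that is nonnegative on $[-R,R]$ equals $\sigma_0+(R^2-y^2)\sigma_1$, with sums of squares $\sigma_0,\sigma_1$ of degree at most $2d$. Applied to the numerator of $1-u_l^2$, this gives $1-u_l^2\in\mathcal M[\,]$. The identity
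$$1\pm\Upsilon=\tfrac12(1\pm\Upsilon)^2+\tfrac12\sum_l(1-u_l^2)\prod_{l'<l}u_{l'}^2$$
finishes the proof. ∎

In the next lemma, each constraint $e_i$ has a tolerance $\kappa_i$. Either $e_i$ is plus or minus a fine coordinate and $\kappa_i=\delta$, or $e_i$ is a fixed polynomial and $\kappa_i>0$ is fixed.

**Lemma C.3.** *Let $F$ be tame, and let $H$ be a sum of a fixed number of squares of tame functions, possibly zero. Suppose that $\epsilon\ge\delta$ and*
$$|F-H|\le\epsilon\quad\text{on }\{z\in\mathcal B:e_i(z)\ge-\kappa_i\ \forall i\}.$$
*If $\tilde F$ is admissible and $|\tilde F-F|\le\delta$ on $\mathcal B$, then $J^C\epsilon+\tilde F\in\mathcal M[e_1,\dots,e_r]$ for large $J$.*

*Proof.* Put $\chi_i=\chi(2+2e_i/\kappa_i)$ and $G_i=(F-H)(1-\chi_i)\prod_{i'<i}\chi_{i'}$. Then
$$F=H+\sum_iG_i+(F-H)\prod_i\chi_i,$$
and the last term has modulus at most $\epsilon$ on all of $\mathcal B$.

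The cutoff $\bar\chi_i=1-\chi(2+4e_i/\kappa_i)$ equals $1$ on the support of $G_i$ and vanishes where $e_i\ge-\kappa_i/4$. Therefore
$$G_i=a_i^2+e_ib_i^2,\qquad\text{where}\quad a_i=\bar\chi_i\frac{G_i+1}2,\quad b_i=\bar\chi_i\frac{G_i-1}{2\sqrt{-e_i}}.$$
Both $a_i$ and $b_i$ are tame, since $(-e_i)^{-1/2}$ has the required holomorphic extensions on $\{e_i\le-\kappa_i/4\}$.

Use Lemma C.1 to replace $a_i$, $b_i$ and the functions squared in $H$ by admissible functions. Tame functions are bounded by a fixed power of $1/\delta$, so we can arrange that $H+\sum_iG_i$ changes by at most $\delta$ on $\mathcal B$. The new expression lies in $\mathcal M[e_1,\dots,e_r]$. Its difference from $\tilde F$ is admissible and has modulus at most $3\epsilon$ on $\mathcal B$. Apply Lemma C.2 to that difference. ∎

## Appendix D. Convergence of the Rational Hierarchy

We now prove the rate in Theorem 4.1. Define the tame cutoffs
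$$\chi_{\mathcal D}=\chi(3+\theta/\delta)\prod_{i\in I}\chi(3+y_i/\delta)\Big(1-\prod_{j\in U}\chi(y_j/\delta-2)\Big),$$
$$\chi_{\mathcal K}=\chi\Big(2-\frac{2(\theta-\theta_0)}{c_0}\Big)\prod_{l=1}^m\chi\Big(2-\frac{2(y_l-h_l(x))}{c_0}\Big)\chi\Big(2+\frac{2(y_l-h_l(x))}{c_0}\Big).$$
The first equals $1$ on $\mathcal D_{2\delta}$. The second equals $1$ where $\theta\le\theta_0+c_0/2$ and $\|c\|_\infty\le c_0/2$. Lemma B.1 applies at every point in the support of their product, and the functions $\psi^\pm$ are tame. Hence
$$F^\pm=\psi^\pm+\chi_{\mathcal D}\chi_{\mathcal K}(w^\pm-\psi^\pm)$$
is tame. By Lemma C.1, choose admissible $\tilde F^\pm$ with $\|F^\pm-\tilde F^\pm\|_{C^2(\mathcal B)}\le\delta^2$.

We apply Lemma C.3 with $\epsilon=2\delta^{\beta_0}$. Every application uses the constraints $\theta$ and $y_i$ $(i\in I)$ with tolerance $\delta$. It also uses $\theta_0-\theta$ and $\pm(y_l-h_l(x))$ with tolerance $c_0/4$. The resulting enlarged set lies in $\mathcal K$, and $\chi_{\mathcal K}=1$ near it. The remaining constraints are chosen as follows.

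**For (3a).** Add $-y_j$ with tolerance $\delta$. The enlarged set lies in $\mathcal D_{2\delta}$, so $\mathbf LF^\pm=\mathbf Lw^\pm=0$ on it. Apply the lemma to $\mp\mathbf LF^\pm$ with $H=0$.

**For (3b).** Add $-\theta$ or $-y_i$ with tolerance $\delta$. The enlarged set is near-terminal, so $|F^\pm-\psi^\pm|\le\delta^{\beta_0}$ by Lemma A.3(a). Apply the lemma to $F^+$ with $H=\psi^+$, which is the square of a tame function. By (5), $\psi^-\le3\delta/\eta$ here, so the lemma applies to $-F^-$ with $H=0$.

**For (3c).** Add all $y_j$, $j\in U$, with tolerance $\delta$. Lemma A.3(a) applies again. By (5), $1-\psi^+\le3m\delta/\eta$, so the lemma applies to $F^+-1$ with $H=0$. For $1-F^-$, take $H=1-\psi^-$. This is a sum of tame squares, by the identity $1-\prod_ls_l=\sum_l(1-s_l)\prod_{l'<l}s_{l'}$ applied to the factors of $\psi^-$.

**For (3d).** Add $\theta-\theta_0$ and all $h^0_l$ with tolerance $c_0/4$. By Lemma A.3(b), the lemma applies to $F^--F^+$ with $H=0$.

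Thus, for some $\epsilon_1=J^C\delta^{\beta_0}$, each of
$$\epsilon_1\mp\mathbf L\tilde F^\pm,\qquad\epsilon_1\pm\tilde F^\pm,\qquad\epsilon_1\pm(\tilde F^\pm-1),\qquad\epsilon_1-\tilde F^++\tilde F^-$$
lies in the corresponding cones $\mathcal M$. Set
$$v^\pm=\tilde F^\pm\pm\epsilon_1(1+\theta),\qquad\gamma=(3+2\theta_0)\epsilon_1.$$
Since $\mathbf L\theta=-1$, the expressions in (3a)–(3d) are the four functions above plus $0$, $\epsilon_1\theta$, $\epsilon_1\theta$ and $2\epsilon_1(\theta_0-\theta)$, respectively. They lie in the same cones.

Now substitute $z=(T-t,x,h(x))$. The terms containing $y_l-h_l(x)$ vanish, $\mathbf L$ becomes $\mathcal L$, and $\mathbf Q_J$ becomes $Q_J$. Each $R^2-z_l^2$ becomes a fixed polynomial that is strictly positive on $[t_0,T]\times X$. By A1, the quadratic module of $t-t_0$, $T-t$ and the $h_i$, $i\in I$, is Archimedean. By Putinar's theorem [24], it contains every polynomial that is strictly positive on that set. It therefore contains these $M$ polynomials, with degrees independent of $J$.

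The functions $v^\pm$, and all functions squared in the certificates, now have the form $p/Q_J^K$ with $K\le C_1J$ and $\deg p\le C_1^2J^2$, for a fixed $C_1\ge1$. Given $k$, take $J=\lfloor k/C_1\rfloor$. Then $Q_J^K$ divides $Q_k^k$, and the numerator over $Q_k^k$ has degree at most $k^2+k\deg Q_k\le D_k$. All these functions thus lie in $\mathcal V_k$.

For large $k$, we have found a feasible point of (3) with
$$\gamma\le CJ^C2^{-\beta_0J}\le Ce^{-k/C}.$$
For the finitely many remaining $k$, use $v^+=1$, $v^-=0$, $\gamma=1$ and enlarge $C$. ∎

## Appendix E. Lower Bounds

This appendix proves Theorem 3.3 for the instance of Section 5.1. Let $v$ be an upper contour, and put $e=v-P^*\ge0$ and $\varepsilon=e(0,x_0)$.

Along the stopped process, $v$ is a supermartingale and $P^*$ is a martingale. The density of the process before stopping is a product of one-dimensional Dirichlet heat kernels. By their sine expansions, it is at least $x_1/C$ for $t\in[\frac12,1]$ and $x\in Y=(0,\frac12]\times[-\frac12,\frac12]^{n-1}$. Hence
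$$\int_Ye(t,x)\,x_1\,dx\le C\varepsilon\qquad\text{for }t\in[\tfrac12,1].\tag{8}$$

### E.1 Polynomial Contours

At $t=1$ we have $e=v$ on $Y$. For fixed $x_2,\dots,x_n$, the polynomial $p(x_1)=v(1,x)$ is nonnegative on $[0,\frac12]$, and $p(0)\ge1$. Markov's inequality gives $|p'|\le4D^2\max p$ on this interval. So $p\ge\frac12$ on a subinterval of length $1/(8D^2)$, and
$$\int_0^{1/2}p(x_1)\,x_1\,dx_1\ge\frac1{256D^4}.$$
By (8), $\varepsilon\ge C^{-1}D^{-4}$.

### E.2 Rational Contours

Let $\ell_0$ be a small constant, and suppose that $\varepsilon\le\ell^{10}$ for some $\ell\in(0,\ell_0]$. Put $t=1-s^2$ in (8), restrict to $x_1\in[\ell^3,2\ell^3]$, and integrate against $ds/s$ over $[\ell^2,\ell]$. This yields a point $x\in Y$ with $x_1\in[\ell^3,2\ell^3]$ and
$$\int_{\ell^2}^{\ell}e(1-s^2,x)\,\frac{ds}s\le C\ell^4\log(1/\ell).$$
Thus $e(1-s^2,x)\le C\ell^4$ on a set $E\subset[\ell^2,\ell]$ with $\int_Eds/s\ge\frac12\log(1/\ell)$.

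The point $x$ has distance at least $\frac12$ from $\partial X$, and $\ell^2\le x_1/s\le2\ell$. The reflection principle gives
$$1-P^*(1-s^2,x)=\operatorname{erf}\Big(\frac{x_1}{s\sqrt2}\Big)+O\big(e^{-1/(8s^2)}\big)=\sqrt{\frac2\pi}\,\frac{x_1}s\,\big(1+O(\ell^2)\big).$$
Consequently, the odd rational function
$$\phi(s)=\sqrt{\frac\pi2}\,\frac s{x_1}\,\big(1-v(1-s^2,x)\big)$$
equals $1+O(\ell^2)$ on $E$. Write $\phi(s)=s\,p(s^2)/q(s^2)$ with $\deg p,\deg q\le D$ and $q(0)\ne0$. The polynomial $N(s)=q(s^2)-s\,p(s^2)$ is nonzero and has degree at most $2D+1$. With the product taken over its roots $\zeta$, we obtain
$$\prod_\zeta\Big|\frac{s-\zeta}{s+\zeta}\Big|=\Big|\frac{N(s)}{N(-s)}\Big|=\Big|\frac{1-\phi(s)}{1+\phi(s)}\Big|\le\ell\qquad\text{on }E.$$

We finish with Newman's argument [13]. Each factor is at least $\big|s-|\zeta|\big|/(s+|\zeta|)$. The logarithm of this quantity is nonpositive, and its integral against $ds/s$ over $(0,\infty)$ is $-\pi^2/2$. Taking logarithms and integrating over $E$ gives
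$$(2D+1)\frac{\pi^2}2\ge\frac12\log^2(1/\ell),$$
that is, $\ell\ge e^{-\pi\sqrt{2D+1}}$. Since this holds whenever $\ell\le\ell_0$ and $\varepsilon\le\ell^{10}$, we conclude that $\varepsilon\ge\min(\ell_0,e^{-\pi\sqrt{2D+1}})^{10}$. ∎

## References

[1] J. Miller, M. Tacchi, D. Henrion, M. Sznaier, "Unsafe probabilities and risk contours for stochastic processes using convex optimization," arXiv:2401.00815.

[2] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[3] S. Prajna, A. Jadbabaie, G. J. Pappas, "Stochastic safety verification using barrier certificates," *IEEE CDC*, 2004.

[4] M. J. Cho, R. H. Stockbridge, "Linear programming formulation for optimal stopping problems," *SIAM J. Control Optim.*, 2002.

[5] R. Loureiro, T. Cunis, "Worst-case probability bounds for finite-horizon safety under moment uncertainty," arXiv:2608.20121.

[6] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification," arXiv:2611.04888.

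[7] D. Henrion, M. Junca, M. Velasco, "Moment-SOS hierarchy and exit time of stochastic processes," arXiv:2101.06009.

[8] C. Schlosser, M. Tacchi, A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436.

[9] C. Schlosser, M. Tacchi, "Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy," arXiv:2403.05934.

[10] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638.

[11] F. Holtorf, A. Edelman, C. Rackauckas, "Stochastic optimal control via local occupation measures," arXiv:2211.15652.

[12] "A rational SOS hierarchy for large deviations and importance sampling," arXiv:2612.32708.

[13] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, 1964.

[14] A. Gopal, L. N. Trefethen, "Solving Laplace problems with corner singularities via rational functions," *SIAM J. Numer. Anal.*, 2019.

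[15] N. Boullé, A. Herremans, D. Huybrechs, "Multivariate rational approximation of functions with curves of singularities," arXiv:2312.13202.

[16] M. Costabel, M. Dauge, S. Nicaise, "Analytic regularity for linear elliptic systems in polygons and polyhedra," *Math. Models Methods Appl. Sci.*, 2012.

[17] I. Perugia, C. Schwab, M. Zank, "Exponential convergence of $hp$-time-stepping in space-time discretizations of parabolic PDEs," arXiv:2203.11879.

[18] S. B. Angenent, "Nonlinear analytic semiflows," *Proc. Roy. Soc. Edinburgh A*, 1990.

[19] J. Escher, J. Prüss, G. Simonett, "A new approach to the regularity of solutions for parabolic equations," in *Evolution Equations*. Dekker, 2003.

[20] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[21] F. Bach, A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, 2023.

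[22] Y. Zhao, T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976.

[23] O. Heijmans-Kuryatnikova, J. C. Vera, L. F. Zuluaga, "Degree bounds for Positivstellensätze of general semialgebraic sets," arXiv:2605.15821.

[24] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, 1993.

[25] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, 1992.

[26] J.-L. Lions, E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

[27] G. Szegő, *Orthogonal Polynomials*. American Mathematical Society, 1975.
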